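# Routing All Unit-Capacity Maximum Flows Along One Euler Tour

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a connected Eulerian directed multigraph with $n$ vertices, $m$ edges, and unit capacities; undirected graphs are covered by directing each edge both ways. We prove that $G$ has a single Euler tour such that, for any two vertices of edge connectivity $\lambda$, some maximum flow between them consists of $O(\lambda\log n)$ segments of the tour. The bound is tight, even for undirected graphs. After deterministic polynomial-time preprocessing, the segments can be computed in $O(\lambda\log n)$ time from labels of the two vertices, and all labels together occupy $O(m\log^2 n)$ words. Thus the exact flows, and not only the values and cuts provided by a Gomory–Hu tree, can be stored in near-linear space and retrieved, as lists of segments, without examining the graph.

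**Key Words.** Network flow, All-pairs maximum flow, Gomory–Hu tree, Euler tour, Edge splitting, Labeling scheme.

## 1. Introduction

A directed graph, in which parallel edges are allowed, is *Eulerian* if every vertex has equal indegree and outdegree. A *trail* is a directed walk that repeats no edge. All edges have capacity 1, so that $k$ edge-disjoint trails from $s$ to $t$ form a flow of value $k$. The largest such $k$ is the *connectivity* $\lambda(s,t)$. An *Euler tour* is a closed trail through all edges, and a *segment* of a tour is a contiguous part of it. Once the edges are numbered along the tour, two integers specify a segment of any length.

Throughout, $G=(V,E)$ is a connected Eulerian graph with $n\ge2$ vertices and $m$ edges. An undirected graph is made Eulerian by replacing each edge by two opposite edges. This changes no connectivity, and a flow is translated back by canceling opposite units. Time and space refer to a RAM with words of $\Theta(\log m)$ bits.

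Connectivity often guarantees that a flow exists and leaves the task of producing it. Erlebach and Hagerup [5] studied this task for strongly connected networks. Goldberg and Rao [9] had sent all supplies to a root and from there to the demands, which may use an edge twice and so needs doubled capacities. Erlebach and Hagerup removed the factor 2 in linear time, and Haeupler and Tarjan [12] gave a simpler algorithm. These results concern flows small enough to fit through any one edge. We consider flows as large as the connectivity permits, and ask how quickly they can be produced if the graph is known in advance.

For values and cuts the answer is classical. The tree of Gomory and Hu [10] represents all connectivities and a minimum cut for every pair. The edges of such a cut can be listed in time nearly proportional to their number [1], and the connectivities can be read from short vertex labels [14]. Gusfield and Naor [11] obtain a representation of all minimum cuts of each pair from $n-1$ maximum flows, in $O(m)$ further time per pair.

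Less is known about the flows themselves. Di Battista, Tamassia, and Vismara [4] report up to three vertex-disjoint paths in output-sensitive time from a structure of linear size. A tree-packing theorem of Bang-Jensen, Frank, and Jackson [3] represents maximum flows from one fixed root in linear space. Routing another pair through this root, however, brings back the factor 2, and it fails altogether if the two vertices are better connected to each other than to the root. For exact flows of arbitrary value $k$ in near-linear space, the fastest method we know of is to compute each flow from scratch. This takes $m\log^{O(1)}m$ expected time [18], where in undirected graphs $m$ can first be reduced to $O(kn)$ [15]. We prove the following.

**THEOREM 1.** *Every connected Eulerian graph has an Euler tour, computable in deterministic polynomial time, with the following property. For all distinct vertices $s,t$ and every integer $k$ with $1\le k\le\lambda(s,t)$, there are $k$ edge-disjoint trails from $s$ to $t$ that together consist of $O(k\log n)$ segments of the tour.*

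**THEOREM 2.** *For the tour of Theorem 1, each vertex $v$ can be given, in deterministic polynomial time, a label of $O(\deg(v)\log^2 n)$ words. From the labels of $s$ and $t$ alone one can compute $\lambda(s,t)$ in $O(\log n)$ time and, for $1\le k\le\lambda(s,t)$, the segments of $k$ trails as in Theorem 1 in $O(k\log n)$ time. Afterwards the flow on any edge, given by its number, is available in $O(\log m)$ time.*

The number of segments, and hence the query time for this form of output, cannot be improved in general.

**THEOREM 3.** *For all integers $h,q\ge1$ there is an undirected multigraph with $n=9^h+1$ vertices and all connectivities equal to $\lambda=3q$ such that, for every Euler tour of its directed version, some pair of vertices cannot be joined by $\lambda$ edge-disjoint trails with fewer than $\frac{\lambda}{18}\log_9(n-1)$ segments in total.*

Theorem 2 also solves the feasible-flow problem of [5] in Eulerian graphs, with a total supply that may be as large as the connectivity.

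**COROLLARY 1.** *Let $p$ vertices of $G$ have real supplies or demands, with total supply and total demand both equal to $\Delta>0$. Suppose that $\lambda(s,t)\ge\Delta$ for every source $s$ and every sink $t$. From the labels of these vertices, a feasible flow can be computed as a weighted sum of segments with $O(p\lceil\Delta\rceil\log n)$ operations.*

The results have three limitations. The preprocessing is polynomial, but we do not show it to be near-linear. Integer capacities must be modeled by parallel edges, which count toward $m$. Finally, the flows may contain cycles. The Eulerian condition cannot be weakened to strong connectivity, even if the tour is replaced by an arbitrary partition into trails (Section 5).

Our construction decomposes a Gomory–Hu tree recursively and applies the tree packing of [3] in each piece. Abboud, Krauthgamer, and Trabelsi [2] combined these two ingredients to certify the values in a Gomory–Hu tree. Their packings live in different contracted graphs and need not agree with each other. We must make all levels agree on one tour and must route flow through the contracted parts. The main tool for this is Lemma 1. It uses the symmetry of Eulerian cuts to undo a contraction with only $2k$ trails, all leading *out* of the contracted set, however many edges the cut has. We also use heavy paths [17] and tree clusters with two boundary edges, in the spirit of [7].

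## 2. Transitions

In this section $F$ is an Eulerian graph that may have loops and need not be connected. Every vertex set is entered and left by the same number of edges. By Menger's theorem, therefore,

$$\lambda_F(x,y)=\lambda_F(y,x)\quad\text{and}\quad\lambda_F(x,y)\ge\min\{\lambda_F(x,z),\lambda_F(z,y)\}, \tag{1}$$

where $\lambda_F(x,x)=\infty$. Without a subscript, $\lambda$ always refers to $G$.

A *transition at* $v$ is a pair $(a,b)$ of an edge $a$ entering $v$ and an edge $b$ leaving $v$. A *system* is a set $\pi$ of transitions in which no edge occurs twice as the first member or twice as the second member. It is *complete at* $v$ if every edge entering $v$ occurs as a first member.

A system chains the edges into cyclic sequences and maximal noncyclic sequences; we call the latter *strands*. Let $F^\pi$ be the graph on the vertices of $F$ with one edge for each strand, from its first vertex to its last. This graph is Eulerian, and the vertices at which $\pi$ is complete are isolated in it. A system $\sigma$ of $F^\pi$ can be regarded as a set of further transitions of $F$, and then $(F^\pi)^\sigma=F^{\pi\cup\sigma}$.

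A trail *survives* $\pi$ if every transition of $\pi$ that contains one of its edges is a pair of consecutive edges of the trail. The surviving trails are exactly those that correspond to trails of $F^\pi$. We write $\lambda_F^\pi$ for the connectivity in $F^\pi$. It satisfies (1), and it cannot decrease when transitions are removed from $\pi$.

A *switch* of a trail with respect to $\pi$ is a pair of consecutive edges that is not in $\pi$. A trail with $j$ switches falls into $j+1$ pieces without switches. Only transitions at the ends of these pieces can prevent its survival. Hence

$$\text{a trail with $j$ switches survives once at most $2j+2$ transitions are removed.} \tag{2}$$

We use two known results.

**Splitting** (Frank [6], Jackson [13]). For every vertex $z$ of $F$ there is a system $\pi$ of transitions at $z$, complete at $z$, such that $\lambda_F^\pi(x,y)=\lambda_F(x,y)$ for all $x,y\ne z$. Loops at $z$ are paired with themselves. The other transitions can be found in polynomial time, one at a time, by testing all pairs.

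**Packing** (Bang-Jensen, Frank, and Jackson [3]). For every vertex $c$ of $F$ there are edge-disjoint out-trees rooted at $c$, not necessarily spanning, such that every $v\ne c$ lies in at least $\lambda_F(c,v)$ of them.

We recall why a packing can be found in polynomial time. Discard all loops, apply splitting at a vertex $z\ne c$ that minimizes $\lambda_F(c,z)$, and find a packing recursively without $z$. If a tree uses edges created by the splitting, replace each of them by its half leaving $z$. Then add the half entering $z$ of one such edge whose tail is nearest to the root. While $z$ lies in fewer than $\lambda_F(c,z)$ trees, some edge $(x,z)$ is unused. Either $x=c$ and the edge forms a new tree, or $x$ lies in more trees than $z$ does and the edge can be added to a tree that misses $z$.

For a vertex set $R$ and $r\in R$, let $F/R$ be obtained by deleting the edges inside $R$ and contracting $R$ into $r$. A *fan* for $(R,r)$ is a set of edge-disjoint trails starting at $r$, one for each edge leaving $R$. Each trail ends with its edge and otherwise stays inside $R$.

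**LEMMA 1.** *Let $\pi$ be a system with no transitions at vertices of $R$, and let $s,t$ be distinct vertices of $F/R$ with $\lambda_{F/R}^\pi(s,t)\ge k$. From every fan for $(R,r)$ one can select at most $2k$ trails such that*
$$\lambda_F^{\pi\cup\pi'}(s,t)\ge k$$
*for every system $\pi'$ of transitions at vertices of $R$ that the selected trails survive.*

PROOF. In $(F/R)^\pi$, choose $k$ edge-disjoint simple paths from $s$ to $t$ and, separately, $k$ edge-disjoint simple paths from $t$ to $s$. Since $\pi$ has no transition at $r$, each of the corresponding $2k$ trails of $F/R$ visits $r$ at most once. Select the fan trails of the edges by which these trails leave $r$.

Let $X$ be a vertex set of $F$ that separates $s$ and $t$. We show that at least $k$ edges leave $X$ in $F^{\pi\cup\pi'}$. This graph is Eulerian, so we may complement $X$ and assume that $r\in X$. Because paths were chosen in both directions, we may also assume that $s\in X$ and $t\notin X$. In particular, $t\ne r$.

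Consider the $k$ trails from $s$ to $t$. Keep those that avoid $r$. If a trail leaves $r$ by an edge $a$, replace its part up to and including $a$ by the fan trail of $a$. This gives $k$ edge-disjoint trails of $F$ from $\{s,r\}\subseteq X$ to $t$. They survive $\pi$, since at the vertices outside $R$ they follow the old trails. They survive $\pi'$, since all their edges with an end in $R$ lie on the selected fan trails. Each therefore supplies a different edge of $F^{\pi\cup\pi'}$ leaving $X$. □

The next lemma is a heavy-path decomposition in which a few vertices are protected.

**LEMMA 2.** *Let $c$ be a vertex of $F$, let $S$ be a set of other vertices, and let $M>0$. Let $\omega$ be nonnegative vertex weights of total at most $7M$, with $\omega(v)=M$ for $v\in S$. In polynomial time one can find a system $\sigma$ with no transitions at $S\cup\{c\}$ such that*

(a) *$\lambda_F^\sigma(c,v)=\lambda_F(c,v)$ for all $v\in S$;*

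(b) *for each $v\ne c$ with $\omega(v)>0$ there are $\lambda_F(c,v)$ edge-disjoint paths from $c$ to $v$, each with at most $\log_{7/6}(7M/\omega(v))$ switches with respect to $\sigma$.*

PROOF. Take a packing rooted at $c$. For an edge $a$ of one of its trees, let $W(a)$ be the total weight of the subtree rooted at the head of $a$. Put $(a,b)$ into $\sigma$ if $b$ leaves the head of $a$ in the same tree and $W(b)>\frac67W(a)$. Each $a$ has at most one such $b$, and each $b$ has at most one parent edge. Hence $\sigma$ is a system, and it has no transition at $c$.

If $(a,b)\in\sigma$, then $W(a)-W(b)<W(a)/7\le M$, so every vertex of $S$ in the subtree of $a$ is in the subtree of $b$. It follows that $\sigma$ has no transition at $S$ and that every tree path from $c$ to a vertex of $S$ survives. This proves (a).

Along a tree path from $c$ to $v$, the value of $W$ starts at no more than $7M$, never increases, and ends at no less than $\omega(v)$. Each switch multiplies it by at most $\frac67$. This proves (b). □

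## 3. The Tour

The number of edges leaving a vertex set of $G$ is half the size of its cut in the underlying undirected graph. By [10], we can therefore compute a tree $T$ on $V$ such that, for every edge $uv$ of $T$, exactly $\lambda(u,v)$ edges of $G$ leave each component of $T-uv$. Moreover,

$$\lambda(x,y)=\min\{\lambda(x,z),\lambda(z,y)\}\quad\text{if $z$ is on the path from $x$ to $y$ in $T$.} \tag{3}$$

Let $C\subseteq V$ be connected in $T$. A *boundary edge* of $C$ is an edge of $T$ with exactly one end in $C$. That end is a *portal* of $C$, and the other end is an *outer vertex* of $C$. Let $K_C$ be the set of all portals and outer vertices of $C$. Let $G_C$ be obtained from $G$ by contracting each component of $T-C$ into the outer vertex that it contains. Transitions at vertices of $C$ mean the same in $G$ and in $G_C$.

We define a hierarchy of *clusters*, each with at most two boundary edges, starting from the cluster $V$. For a cluster $C$, let $g$ be a centroid of $T[C]$, that is, a vertex whose removal leaves components of size at most $|C|/2$. If $C$ has at most one boundary edge, its *center* $c$ is $g$. Otherwise $c$ is the vertex nearest to $g$ on the tree path between the two portals, which may coincide. The *children* of $C$ are the vertex sets of the components of $T[C]-c$.

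Each child $D$ has a boundary edge $cu_D$ and inherits at most one boundary edge from $C$. If it inherits one, we call it a *through child*. A child that does not contain $g$ has size at most $|C|/2$. A child that contains $g$ is not a through child, so its own center is a centroid. Thus sizes halve at least once in every two levels, and the hierarchy has depth $O(\log n)$.

For a child $D$, let $Y_D$ consist of $D$ and its outer vertex other than $c$, if there is one. Let $R_D$ consist of the remaining vertices of $G_C$. Then $G_D=G_C/R_D$, with $R_D$ contracted into $c$. Exactly $\lambda(c,u_D)$ edges of $G_C$ lead from $R_D$ to $Y_D$, and equally many lead back. Consequently, any $\lambda(c,u_D)$ edge-disjoint trails from $c$ to $u_D$ in $G_C$ become a fan for $(R_D,c)$ when each is cut off on first entering $Y_D$.

**LEMMA 3.** *In polynomial time one can compute, for every cluster $C$ with center $c$, a system $\pi_C$ that contains the systems of the children of $C$ and has the following properties.*

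(a) *$\pi_C$ is complete at the vertices of $C$ that are not portals, and it has no other transitions.*

(b) *$\lambda_{G_C}^{\pi_C}(x,y)\ge\lambda(x,y)$ for all $x,y\in K_C$.*

(c) *For every child $D$, the graph $G_C$ has a fan for $(R_D,c)$ in which each trail has $O(1+\log(|C|/|D|))$ switches with respect to $\pi_C$.*

(d) *For every outer vertex $x$ of $C$, the graph $G_C$ has $\lambda(c,x)$ edge-disjoint trails from $c$ to $x$, each with $O(1)$ switches with respect to $\pi_C$.*

PROOF. We process the hierarchy from the bottom up. The four steps below also apply to a cluster without children.

*Step 1: combining the children.* Let $\pi_0$ be the union of the systems $\pi_D$ of the children. We claim that

$$\lambda_{G_C}^{\pi_0}(c,u)\ge\lambda(c,u)\quad\text{for every neighbor $u$ of $c$ in $T$.} \tag{4}$$

By (b) for a child $D$, there are $\lambda(c,u_D)$ edge-disjoint trails from $u_D$ to $c$ in $G_D$ that survive $\pi_D$. Cut them off on first reaching $c$. They then form a fan for $(Y_D,u_D)$, and they still survive $\pi_D$, which has no transition at $c$.

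Now contract every $Y_D$ into $u_D$ in $G_C$. With the empty system, the inequalities (4) hold in this graph, since contraction does not reduce connectivity. Undo the contractions one at a time, adding $\pi_D$ when $Y_D$ is restored. By Lemma 1 with $R=Y_D$ and $\pi'=\pi_D$, the inequalities remain true. This proves (4).

*Step 2: heavy paths.* Let $H=G_C^{\pi_0}$. Let $S$ consist of the outer vertices of $C$ and the portals of its through children, so that $|S|\le6$. Give weight $M=|C|$ to each vertex of $S$, weight $|D|$ to $u_D$ for each child $D$ that is not a through child, and weight 0 to all other vertices. Let $\sigma$ be the system that Lemma 2 provides for $H$, and put $\pi_1=\pi_0\cup\sigma$.

Apart from $S\cup\{c\}$, the only vertices that may fail to be isolated in $H$ are the vertices $u_D$ of children that are not through children. Thus $\sigma$ has no transition in a through child, at a portal of $C$, or outside $C$.

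A path of $H$ expands into a trail of $G_C$, and its switches with respect to $\sigma$ become the switches of that trail with respect to $\pi_1$. Since $\omega(u_D)\ge|D|$ for every child $D$, (4) and Lemma 2(b) give property (c) for $\pi_1$.

*Step 3: connectivity at the boundary.* We show property (b) for $\pi_1$. Call a pair $x,y$ *good* if $\lambda_{G_C}^{\pi_1}(x,y)\ge\lambda(x,y)$. By (4) and Lemma 2(a), the pair $c,u$ is good whenever $u\in S$ is a neighbor of $c$ in $T$.

Let $D$ be a through child. Then $c,u_D$ is good. Cutting off the corresponding trails gives a fan for $(R_D,c)$ that survives $\pi_1\setminus\pi_D$, because all transitions of this system are at vertices of $R_D$. By Lemma 1 and (b) for $D$, all pairs in $K_D$ are good. Note that $c\in K_D$.

Every $x\in K_C\setminus\{c\}$ is either an outer vertex adjacent to $c$ in $T$ or a member of $K_D$ for a through child $D$. In both cases $c,x$ is good. Two vertices of $K_C$ either lie in $K_D$ for one through child $D$ or are joined by a tree path through $c$. In the latter case (1) and (3) show that they form a good pair. This proves (b) for $\pi_1$.

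In particular, $\lambda_H(c,x)\ge\lambda(c,x)$ for every outer vertex $x$ of $C$. Since $x\in S$, Lemma 2(b) gives (d) for $\pi_1$.

*Step 4: completion.* Starting from $G_C^{\pi_1}$, apply splitting in turn at each vertex of $C$ that is not a portal. Let $\pi_C\supseteq\pi_1$ be the resulting system. This establishes (a) and preserves (b). It also preserves (c) and (d), because adding transitions creates no switches. □

The cluster $V$ has no portals. Hence $\tau=\pi_V$ is complete at every vertex and partitions $E$ into closed trails. Let $\tau_C$ be the set of transitions of $\tau$ at vertices of $C$, so that $\pi_C\subseteq\tau_C$.

**LEMMA 4.** *For distinct $s,t$ and $1\le k\le\lambda(s,t)$, one can find in polynomial time a set $Q\subseteq\tau$ with $|Q|=O(k\log n)$ and $\lambda_G^{\tau\setminus Q}(s,t)\ge k$.*

PROOF. Call a cluster *active* if it contains $s$ or $t$. For an active cluster $C$, let $A_C$ consist of its center $c$, its outer vertices, and the vertices of $\{s,t\}\cap C$. Thus $|A_C|\le5$. From the bottom up, we construct sets $Q_C\subseteq\tau_C$ such that

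$$\lambda_{G_C}^{\tau_C\setminus Q_C}(x,y)\ge\min\{k,\lambda(x,y)\} \tag{5}$$

for all $x,y\in A_C$. Enlarging $Q_C$ never invalidates (5), so different pairs can be treated separately.

For each active child $D$, first include $Q_D$ in $Q_C$. Then apply Lemma 1 to each of the at most ten pairs $x,y$ in $A_D$, with $F=G_C$, $R=R_D$, $\pi=\tau_D\setminus Q_D$, the value $\min\{k,\lambda(x,y)\}$, and the fan of Lemma 3(c). At most $20k$ fan trails are selected. Add to $Q_C$ the transitions of $\tau_C\setminus\tau_D$ that prevent their survival. Now (5) holds for all pairs in $A_D$.

Consecutive edges of a fan trail meet in $R_D$, so the bound of Lemma 3(c) also holds with respect to $\tau_C\setminus\tau_D$. By (2), we have added $O(k(1+\log(|C|/|D|)))$ transitions besides those of $Q_D$.

Next, for each outer vertex $x$ of $C$, take $\min\{k,\lambda(c,x)\}$ of the trails of Lemma 3(d). By (2), adding $O(k)$ transitions to $Q_C$ makes them survive. At this point (5) holds for the pair $c,x$ for every $x\in A_C$.

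Consider distinct $x,y\in A_C\setminus\{c\}$. If their tree path contains $c$, then (5) follows from (1) and (3). Otherwise both lie in $Y_D$ for one child $D$. Since $Y_D$ contains at most one outer vertex of $C$, one of them belongs to $\{s,t\}\cap D$. Hence $D$ is active and $x,y\in A_D$, and (5) holds again.

Take $Q=Q_V$. The active clusters form two chains, one for $s$ and one for $t$. A chain $V=C_0\supset C_1\supset\dots\supset C_\ell$ has $\ell=O(\log n)$, and it contributes

$$O\Bigl(k(\ell+1)+k\sum_{i<\ell}\log\frac{|C_i|}{|C_{i+1}|}\Bigr)=O(k\log n)$$

transitions, since the sum telescopes. All choices require only maximum-flow computations. □

The system $\tau\setminus Q$ has exactly $|Q|$ strands, each a contiguous part of a closed trail of $\tau$. Lemma 4 therefore gives $k$ edge-disjoint trails from $s$ to $t$ made up of $N=O(k\log n)$ such strands.

It remains to merge the closed trails into one tour, which we do once and for all in the usual way. Start with one of them. Repeatedly take another that shares a vertex with the current tour, cut it open at that vertex, and insert it there as a block.

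Given the $N$ strands, mark the at most $N$ closed trails that contain them. Consider the cyclic order of the marked edges as the tour is built. Inserting an unmarked trail does not change this order. Inserting a marked trail breaks at most one of its own transitions and separates at most one pair of marked edges that were consecutive. In the end, therefore, all but at most $2N$ transitions $(a,b)$ of marked trails have only unmarked edges between $a$ and $b$ on the tour.

For such a transition, the edges between $a$ and $b$ form a closed trail, possibly empty, at the head of $a$. If $(a,b)$ lies inside one of our strands, we insert this closed trail into the strand. The inserted trails are edge-disjoint from each other and from all the strands. We obtain $k$ edge-disjoint trails from $s$ to $t$ that consist of at most $3N$ segments of the tour. Theorem 1 follows.

## 4. The Labels

A query combines a stored flow from $s$ to a center with a stored flow from that center to $t$. Simply adding the two flows would incur the factor 2 of [9]. We avoid it with a form of Pym's linkage theorem [16], proved by the proposal procedure of Gale and Shapley [8].

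**LEMMA 5.** *Let $s,c,t$ be distinct vertices of a directed graph. Let $P_1,\dots,P_k$ be edge-disjoint trails from $s$ to $c$, and let $P'_1,\dots,P'_k$ be edge-disjoint trails from $c$ to $t$. In time linear in their total length, one can find $k$ edge-disjoint trails from $s$ to $t$ that use only their edges.*

PROOF. Record with each edge of $P'_j$ the index $j$ and its position on $P'_j$. Send a token along each $P_i$, moving one token at a time. Suppose that a token is about to traverse an edge $a$ of some $P'_j$ and that no token rests at a later edge of $P'_j$. Then the token comes to rest at $a$, without traversing it. If another token was resting on $P'_j$, that token traverses its edge and continues along its own trail. In all other cases a token just traverses its next edge. The process takes linear time.

Each $P'_j$ has at most one resting token. Once it has one, it always has one, and the resting place only moves forward. Hence every traversed edge of $P'_j$ precedes the final resting place on $P'_j$. If $P'_j$ never receives a token, none of its edges is traversed.

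For a token that finally rests at $a\in P'_j$, follow the edges it has traversed and then the part of $P'_j$ that begins with $a$. The remaining tokens have completed their trails. They are as many as the trails $P'_j$ without a token, so we can append a different such trail to each. No appended edge has been traversed, and the resulting walks are therefore edge-disjoint trails. □

We now prove Theorem 2. The label of $v$ lists, from the top down, the centers of the $O(\log n)$ clusters that contain $v$. For each such center $c\ne v$ it stores $\lambda(v,c)$. For each distinct value $k'=\min\{2^i,\lambda(v,c)\}$, $i\ge0$, it also stores two families from Theorem 1: $k'$ trails from $v$ to $c$, and $k'$ trails from $c$ to $v$.

The segments of a family are stored as intervals of edge numbers, both in trail order and in sorted order. At most one segment wraps around the end of the numbering, and it is split in two. The values $k'$ sum to $O(\lambda(v,c))$, and $\lambda(v,c)\le\deg(v)$. The label thus has $O(\deg(v)\log^2n)$ words.

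Given the labels of $s$ and $t$, find the last center $c$ common to their lists. It lies on the tree path from $s$ to $t$, so (3) gives $\lambda(s,t)$ in $O(\log n)$ time. Take $k$ trails from $s$ to $c$ and $k$ trails from $c$ to $t$, each time from a stored family of fewer than $2k$ trails. If $c\in\{s,t\}$, only one family is needed and we are done.

Otherwise merge the two sorted lists and cut the intervals at all of their endpoints. This gives $O(k\log n)$ disjoint segments, each used by at most one trail of each family. Regard these segments as single edges and apply Lemma 5. The total time is $O(k\log n)$. The merged list also yields the segments of the result in sorted order, so a binary search decides whether a given edge carries flow. Theorem 2 follows.

For Corollary 1, match supplies to demands greedily. This gives fewer than $p$ pairs $(s_i,t_i)$ with amounts $\alpha_i>0$ that sum to $\Delta$. Let $k=\lceil\Delta\rceil$. Connectivities are integers, so $k\le\lambda(s_i,t_i)$, and Theorem 2 gives a flow $f_i$ of value $k$ from $s_i$ to $t_i$. The flow $\sum_i(\alpha_i/k)f_i$ meets all supplies and demands and puts at most $\Delta/k\le1$ on each edge.

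## 5. Lower Bounds

We prove Theorem 3 using the Petersen graph, which is cubic and 3-edge-connected, has ten vertices, and has no Hamiltonian cycle. Let $B_1$ be the Petersen graph with a distinguished vertex $s$. Obtain $B_{i+1}$ from $B_i$ by replacing each vertex $v\ne s$ by a copy of the Petersen graph with one vertex $z$ deleted. The three edges of $v$ are attached to the three former neighbors of $z$, one to each. The graph $B_h$ is cubic and has $9^h+1$ vertices.

Each replacement preserves 3-edge-connectivity. Indeed, it joins two parts, each a cubic 3-edge-connected graph with one vertex missing. A cut that leaves one part undivided corresponds to a cut of the other graph. A cut that divides a part has at least two edges inside it, as is seen by putting the missing vertex on the side of the majority of its neighbors. Thus a cut that divides both parts has at least four edges.

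Replace each edge of $B_h$ by $q$ parallel edges. All connectivities are then $3q$. Fix an Euler tour of the directed version. In the rest of this proof, switches refer to the transitions of this tour.

A *block* is either the set $V\setminus\{s\}$ or the set of all vertices that descend from one vertex $v\ne s$ of some $B_i$. Exactly $3q$ directed edges enter each block. A block $X$ with more than one vertex consists of nine sub-blocks, joined like the Petersen graph without $z$. A *passage* of $X$ is a segment that begins with an edge entering $X$ and ends with the next edge leaving $X$. There are $3q$ passages, and they are edge-disjoint.

**LEMMA 6.** *Every block $X$ with more than one vertex has a sub-block that is missed by at least $q/6$ passages of $X$.*

PROOF. A passage that misses $j\ge1$ sub-blocks enters sub-blocks at least $9-j\ge10-2j$ times. A passage that misses none enters sub-blocks at least ten times, since otherwise it would yield a Hamiltonian cycle of the Petersen graph. Let $J$ be the sum of $j$ over all passages. Only $27q$ edges enter sub-blocks, so $27q\ge30q-2J$. Hence $J\ge3q/2$, and one of the nine sub-blocks is missed at least $q/6$ times. □

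Starting from $X_0=V\setminus\{s\}$, choose each $X_{i+1}\subset X_i$ by Lemma 6, until $X_h=\{t\}$. Consider any $3q$ edge-disjoint trails from $s$ to $t$. For every $i$, each trail must enter $X_i$. Hence every edge entering $X_i$ is used by a different trail, and no trail leaves $X_i$ again.

If the passage that begins with such an edge misses $X_{i+1}$, the trail must depart from the passage in order to reach $t$. It therefore has a switch at a vertex of $X_i\setminus X_{i+1}$. These vertex sets are disjoint for $i=0,\dots,h-1$. The trails thus have at least $hq/6=\frac{\lambda}{18}\log_9(n-1)$ switches, and at least as many segments. This proves Theorem 3.

Finally, we show that strong connectivity cannot replace the Eulerian condition. For $p\ge3$, take vertices $x_1,y_1,\dots,x_p,y_p$ and the edges $(x_i,y_i)$, $(y_i,x_{i+1})$, and $(y_i,x_{i-1})$, whenever the indices are in range. This graph is strongly connected. There is only one trail from $x_1$ to $y_p$ and only one from $x_p$ to $y_1$. For $1<i<p$, both use $(x_i,y_i)$ and then continue differently. With respect to any system, the two trails therefore have at least $p-2$ switches in total, which is linear in the number of vertices.
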